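# Spreading the Word: The Cost of Capacity Discovery in Cooperative Bandits with Shareable Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Pacchiano (2025) introduced a multi-player bandit problem in which every arm has an unknown capacity, an overloaded arm pays nothing, and each of $M$ players sees only her own reward. They proved an upper bound and left lower bounds open. We determine what the unknown capacities cost. Every decentralized protocol has regret $\Omega(M^{3/2})$ on some instance with a constant gap, even if the means are known and the players may signal through collisions in any way. For known means, we give a protocol that matches this bound up to logarithmic factors. The lower bound persists for deterministic rewards, where we show that a central controller with at least $M$ arms has minimax regret $(1+o(1))\,M\ln M/\ln\ln M$.

## 1 INTRODUCTION

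In a cooperative multi-player bandit, $M$ players repeatedly choose among $K$ arms and interfere when their choices coincide. A central finding is that decentralization can be nearly free, because players can turn collisions into messages. We show that it is expensive when the capacities of the arms have to be discovered.

We work in the MMAB-SAX model of Hu and Pacchiano (2025). Arm $i$ has a mean $\mu_i$ and an integer capacity $C_i\ge1$. Its *load* $\psi_t(i)$ is the number of players who pull it in round $t$. If $\psi_t(i)\le C_i$, each of them receives an independent reward with mean $\mu_i$. Otherwise the arm is *overloaded* and all of them receive zero. A player observes nothing but her own reward. With $\mathrm{OPT}$ the best expected total reward of one round, the regret is
$$
\mathcal R_T=\sum_{t=1}^T\Big(\mathrm{OPT}-\sum_{i=1}^K\mu_i\,\psi_t(i)\,\mathbf 1\{\psi_t(i)\le C_i\}\Big).
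$$

Their algorithm A-CAPELLA has regret $O(K^2M\max\{M,K-V\}\log(TMK)/\Delta)$. Here $V$ is the number of arms in the optimal allocation and $\Delta$ is a gap between means. In their main regime $K\ge M$, this bound is at least of order $M^4$. They point out that the model lacks a lower bound, and they ask for better scaling in large systems.

We isolate the new ingredient of the model by revealing the means to the players. If the capacities were also known, the regret would be zero, so all remaining regret is the cost of *capacity discovery*. We prove three results.

- Every decentralized protocol can be forced to pay $\Omega(M\min\{V,\sqrt M\})$ (Theorem 4.3). This applies a fortiori to the original problem with unknown means.
- One protocol pays $O(M\min\{V,\sqrt M\}\log^5(MT))$ on every instance, whatever the number of arms and the gaps (Theorem 6.1).
- For deterministic rewards and $K\ge M$, a central controller pays $(1+o(1))M\ln M/\ln\ln M$, and the constant is sharp (Theorem 6.2).

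To see where the exponent $3/2$ comes from, hide one very wide arm among $k$ arms of capacity one. A few players can locate it at once. The difficulty is telling the others. A player who searches on her own needs about $k$ rounds, and messages sent over the narrow arms reach at most $k$ players per round. Gathering the crowd therefore takes about $\min\{k,M/k\}$ rounds, which is largest at $k=\sqrt M$.

**Assumption 1.1.** *Rewards lie in $[0,1]$, $M,K\ge2$, and $\sum_iC_i\ge M$.*

## 2 RELATED WORK

For unit capacities with collision sensing, communication through collisions attains the centralized asymptotic regret (Boursier and Perchet, 2019; Wang et al., 2020). Logarithmic regret remains possible without sensing (Lugosi and Mehrabian, 2022; Huang et al., 2022; Pacchiano et al., 2023). The standard lower bounds are either inherited from the centralized problem or forbid communication; see Boursier and Perchet (2024) and Liu and Sellke (2022). Zhang et al. (2026) study the initialization cost for two players who lack indices. Our players have indices, and our lower bound places no restriction on signaling.

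Wang et al. (2022a,b) study unknown capacities when an overloaded arm still pays up to its capacity. They give decentralized algorithms that use extra feedback, and lower bounds for the centralized problem. The closest work is Hu and Pacchiano (2025). Hu et al. (2026) use capacity identification under the same overload rule as a test problem for multi-agent exploration. We know of no published lower bound for MMAB-SAX.

Searching for a single threshold, when overshooting forfeits everything, was studied by Karp et al. (2000) and Kleinberg and Leighton (2003). The cost there is doubly logarithmic per unit of capacity. Theorem 6.2 shows that many thresholds sharing one budget are harder.

We borrow several tools:

- Our seating routine combines Musical Chairs (Rosenski et al., 2016; Lugosi and Mehrabian, 2022) with the decreasing probabilities of Bar-Yehuda et al. (1992).
- Signaling by pushing an arm over its capacity is taken from Hu and Pacchiano (2025).
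- That a player who has heard nothing follows a fixed schedule is a standard device in lower bounds for radio networks (e.g., Kushilevitz and Mansour, 1998).
- The centralized bounds use the Kleinberg–Leighton search and the equal-revenue distribution from auction theory.

**Table 1: Worst-Case Regret for $K\ge M$**

| Setting | Upper bound | Lower bound |
|---|---|---|
| Hu and Pacchiano, unknown means | $O(K^2M\max\{M,K-V\}\log(TMK)/\Delta)$ | none given |
| This paper, decentralized, known means | $O(M^{3/2}\log^5(MT))$ | $\Omega(M^{3/2})$ |
| This paper, centralized, deterministic rewards | $(1+o(1))\frac{M\ln M}{\ln\ln M}$ | $(1-o(1))\frac{M\ln M}{\ln\ln M}$ |

## 3 ASSUMPTIONS & NOTATIONS

**Assumption 3.1 (Known Means).** *Each player knows $M$, $K$, $T$, her own index and the means. The arms are labeled so that $\mu_1\ge\dots\ge\mu_K$.*

**Definition 3.2 (Protocols and Controllers).** *In a* decentralized protocol, *a player's action is a function of her index, her own past rewards, and a random seed that is independent of the capacities and the reward draws. A* controller *chooses all actions and sees all rewards.*

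The lower bound allows the seed to be shared. Our protocol uses only private coins.

An optimal allocation fills the arms in order:
$$
a_i^*=\min\Big\{C_i,\Big(M-\sum_{j<i}C_j\Big)_+\Big\},\qquad \mathrm{OPT}=\sum_i\mu_ia_i^*.
$$
Let $V=\max\{i:a_i^*>0\}$ and $\Delta=\min\{\mu_{V-1}-\mu_V,\ \mu_V-\mu_{V+1}\}$. The regret of each round lies in $[0,M]$. We write $\lambda=\ln(MT)$ and $b=\lceil\sqrt M\rceil$. All proofs are in Appendix A.

## 4 LOWER BOUND

Our main result combines Theorems 4.3 and 6.1.

**Theorem 4.1 (Simplified).** *Let $M\ge36$, $7\le V_0<K$ and $T\ge\sqrt M$. Over the instances with $V\le V_0$, the minimax expected regret of decentralized protocols is*
$$
M\cdot\min\{V_0,\sqrt M\}
$$
*up to a factor $O(\log^5(MT))$.*

The lower bound rests on a limit to how fast the total reward can grow. It holds for every profile of capacities.

**Lemma 4.2 (Linear Growth).** *Let the rewards be Bernoulli. Assign capacities $c_1,\dots,c_k$ to arms $1,\dots,k$ by a uniformly random permutation, and fix the other capacities. Put*
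$$
B=\sum_{j\le k}\min\{c_j,M/k\}+\sum_{i>k}\mu_iC_i .
$$
*Under any decentralized protocol, the expected total reward in round $t$ is at most $tB$.*

For $\theta\in[k]$, let $C^\theta$ give capacity $M-k$ to arm $\theta$ and capacity one to every other arm.

**Theorem 4.3 (Decentralized Lower Bound).** *Let $6\le k\le\sqrt M$, $K\ge k+2$ and $T\ge k/3$. Fix Bernoulli rewards of either of the following kinds:*

*(a) the means are distinct, $\mu_1,\dots,\mu_k\in[0.9,1]$, $\mu_{k+1}=1/2$, and $\sum_{i>k+1}\mu_i\le0.1$;*

*(b) $\mu_1=\dots=\mu_k=1$ and all other means are zero.*

*For every decentralized protocol there is a $\theta$ such that $\mathbb E\mathcal R_T\ge Mk/11$ under $C^\theta$.*

In case (a) we have $V=k+1$ and $\Delta\ge0.4$. For $K\ge M$, these instances satisfy all assumptions of Hu and Pacchiano (2025). Taking $k=\min\{V_0-1,\lfloor\sqrt M\rfloor\}$ gives the lower half of Theorem 4.1.

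Case (b) shows that reward noise is not the cause. Collision sensing does not help either. If the zero-mean arms in (b) are given capacity $M$, the proof is unchanged, and a player can then deduce from her arm and her reward whether she was overloaded.

For comparison, one Grouped Round Robin session of A-CAPELLA lasts $2MK$ rounds, and each player spends a fraction $1/K$ of it on arm $\theta$. A single session thus costs $\Omega(M^2K)$ on these instances.

## 5 ALGORITHM OVERVIEW

Filling the arms one at a time will cost $\tilde O(M)$ per arm. This is optimal up to about $\sqrt M$ arms, but it reaches $M^2$ when $V$ is of order $M$. Our protocol, FRONT-DESK, therefore fills only $b$ arms one at a time. It then uses them as parallel channels and searches the other arms in blocks.

Arm $K$ is the *waiting arm*: a player with nothing else to do pulls it and ignores the reward. Arms $1,\dots,\min\{K-1,M\}$ are the *working arms*. All players start *free*. A player who takes a *seat* on an arm keeps pulling it unless the protocol says otherwise. Arm $i$ is *full* when $C_i$ players are seated on it.

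For $\ell=0,\dots,\lceil\log_2T\rceil$, *level* $\ell$ consists of the working arms with mean in $(\rho/2,\rho]$, where $\rho=2^{-\ell}$. The nonempty levels are handled in order, each by the three phases below. The task of a level is to seat the free players on its arms, in order, until the players or the seats run out. Players still free after the last level stay on arm $K$. Every step has a length fixed in advance, so the players remain synchronized.

Within a level, time is divided into *slots* of $\lceil4\lambda/\rho\rceil$ rounds, during which nobody changes arm. A player reads *clear* if she receives a positive reward in the slot, and *overloaded* otherwise. In this section we assume that all readings on the arms of the level are correct. Appendix A.3 accounts for errors.

### 5.1 Phase 1: Filling Arms

The following routine fills an arm without anyone learning its capacity or the number of candidates.

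> **Algorithm 1: FILL$(i)$.** *Run by a set of candidates while nobody else uses arm $i$.*
>
> Repeat the following sweep $R$ times. For $j=1,\dots,\lceil\log_2(4M)\rceil$, spend one slot as follows.
> 1. Candidates already seated pull arm $i$.
> 2. Every other candidate pulls arm $i$ independently with probability $2^{-j}$. If she does so and reads clear, she takes a seat.

**Lemma 5.1.** *Started with $f$ candidates, FILL$(i)$ seats exactly $\min\{f,C_i\}$ of them with probability at least $1-M(15/16)^R$.*

We take $R=\lceil c\lambda\rceil$ for a large absolute constant $c$, so a call lasts $O(\lambda\log M)$ slots. Below we assume that all calls succeed.

In Phase 1, the free players run FILL on the first $b$ arms of the level, in order. If the level has at most $b$ arms, they run it on all of them and the level ends.

### 5.2 Phase 2: Opening the Desks

Call these $b$ arms *desks* $1,\dots,b$, and call the players seated at a desk its *crew*.

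**Wake-up.** In slot $u=1,\dots,b$, all free players pull desk $u$. Crew $u$ takes part in the rest of the level if and only if it reads overloaded in that slot. If nobody is free, then nobody moves again. If somebody is free, then every desk is full, so every crew is nonempty and wakes up.

The members of a crew have identical readings and can act as a single agent. All desks can carry signals at the same time, in either direction.

- *To a crew.* The crew sits at its full desk. Any nonempty set of outsiders sends 1 by pulling the desk, and 0 by staying away.
- *From a crew.* A single outsider pulls the desk. The crew sends 1 by staying, which overloads it. The crew sends 0 by moving to the waiting arm, which leaves the outsider alone.

**Roll call.** Since $b^2\ge M$, each player has a distinct address $(u,s)\in[b]^2$, fixed in advance. In slot $s=1,\dots,b$, player $(u,s)$ sends 1 to crew $u$ if she is free.

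Next, for $s=1,\dots,b$, each pair of crews $u<u'$ with $u+u'\equiv s\pmod b$ exchange their counts of free players, one direction after the other. The pairs for a given $s$ are disjoint, and every pair occurs once.

Phase 2 takes $O(b\log M)$ slots. Afterwards every crew knows the number $n$ of free players. Crew $u$ also knows the rank of each free player $(u,s)$ among all free players, in lexicographic order.

### 5.3 Phase 3: Searching the Blocks

Cut the remaining arms of the level, in order, into $m\le b$ *blocks* of at most $b$ consecutive arms. Let $D_v$ be the total capacity of block $v$. Given a vector $x\in\mathbb Z_{\ge0}^m$ with $\sum_vx_v\le n$, known to all crews, an *experiment* has three steps.

1. **Dispatch.** The first $x_1$ free players are assigned to block 1, the next $x_2$ to block 2, and so on. For $s=1,\dots,b$, player $(u,s)$, if free, visits desk $u$. She receives her block number, or 0 if she has none, in $\lceil\log_2(b+1)\rceil$ bits.
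2. **Fill.** In all blocks in parallel, the assigned players run FILL on the arms of their block in order. This seats $\min\{x_v,D_v\}$ players in block $v$.
3. **Report.** In slot $s=1,\dots,b$, the players of block $v$ who found no seat pull desk $v+s \pmod b$. In each slot a desk can be visited from only one block, so every crew learns every bit $\mathbf 1\{x_v>D_v\}$.

The seats in the blocks are then vacated. An experiment takes $O(b\lambda\log M)$ slots.

**Lemma 5.2 (Parallel Threshold Search).** *Let $D_1,\dots,D_m\ge1$ be unknown integers and let $1\le n\le M$. Suppose that an experiment chooses $x$ with $\sum_vx_v\le n$ and reveals all the bits $\mathbf 1\{x_v>D_v\}$. A deterministic procedure with $10\lceil\log_2M\rceil$ experiments finds*
$$
g_v=\min\Big\{D_v,\Big(n-\sum_{u<v}D_u\Big)_+\Big\}\quad\text{for all }v.
$$

Every crew runs its own copy of this procedure, and the copies agree because they see the same bits. The level ends with one more experiment, with $x=g$, whose seats are kept. This fills the arms of the level in order, as required.

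## 6 REGRET ANALYSIS

A level never disturbs the arms of earlier levels. Each of its rounds therefore costs at most $M\rho$, and each slot costs $O(M\lambda)$, however small the means are. Counting slots gives the upper half of Theorem 4.1.

**Theorem 6.1 (Regret of FRONT-DESK).** *On every instance,*
$$
\mathbb E\mathcal R_T=O\big(M\min\{V,\sqrt M\}\log^5(MT)\big).
$$

A controller can apply Lemma 5.2 directly to each level, with single arms as blocks and one slot per experiment. The same accounting then gives regret $O(M\log^3(MT))$. So for $K\ge M$, decentralization multiplies the worst-case cost of capacity discovery by $\sqrt M$, up to logarithmic factors.

For deterministic rewards we can find the controller's cost exactly.

**Theorem 6.2 (Centralized Regret).** *Let $K\ge M$ and $T\ge\ln M$. Over all instances with deterministic rewards, the minimax expected regret of a controller is*
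$$
(1+o(1))\,\frac{M\ln M}{\ln\ln M}\qquad(M\to\infty),
$$
*uniformly in $K$ and $T$.*

The optimal controller multiplies the load of each arm by about $\ln M$ per round until the arm is overloaded. In the hard instances, a heavy tail of decoy capacities absorbs the players that any faster growth would need.

When $K=O(M)$, Theorem 6.2 also holds with unknown means, because $\lceil K/M\rceil$ rounds of solo pulls reveal them.

## 7 CONCLUSION

In the model of Hu and Pacchiano, the worst-case cost of capacity discovery is $\tilde\Theta(M^{3/2})$. Nearly all of it is the cost of spreading information, since a controller pays only $\tilde O(M)$. No refinement of A-CAPELLA, and no other signaling scheme, can bring the dependence on $M$ below $M^{3/2}$, even on instances with a constant gap.

Two questions remain. Our decentralized bounds differ by logarithmic factors, which we have not optimized. Also, Theorem 6.1 assumes known means, so it does not replace the guarantee of A-CAPELLA. Learning the means has a separate cost, which can be larger: if all capacities are at least $M$, the players cannot interact and each must explore every arm herself. We have not determined how the two costs combine on a general instance.

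## A TECHNICAL APPENDICES

### A.1 The decentralized lower bound

**Proof of Lemma 4.2.** Condition on the seed. For each player, consider the arm she would pull in round $t$ if all her earlier rewards were zero. Let $z_t(i)$ be the number of players for whom this arm is $i$. These numbers do not depend on the permutation, and $\sum_iz_t(i)=M$.

Let $Y_t$ count the players who receive their first positive reward in round $t$. An overloaded arm contributes nothing to $Y_t$. If arm $i$ is not overloaded, it holds at most $C_i$ players, and at most $z_t(i)$ of them have seen only zeros. Each of these receives a positive reward with probability $\mu_i$. Hence
$$
\mathbb EY_t\le\sum_i\mu_i\,\mathbb E\min\{C_i,z_t(i)\}
\le\frac1k\sum_{j\le k}\sum_{i\le k}\min\{c_j,z_t(i)\}+\sum_{i>k}\mu_iC_i\le B,
$$
because $\sum_{i\le k}\min\{c_j,z_t(i)\}\le\min\{kc_j,M\}$.

Every player rewarded in round $t$ is counted in one of $Y_1,\dots,Y_t$. The total reward of that round is therefore at most $Y_1+\dots+Y_t$. ∎

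**Proof of Theorem 4.3.** Choose $\theta$ uniformly from $[k]$. Since $M\ge36$, in both cases $\mathrm{OPT}\ge0.9M-0.4\ge0.88M$. Lemma 4.2 applies with
$$
B\le M/k+(k-1)+0.6\le2M/k .
$$
Put $\tau=\lfloor k/3\rfloor$. For $k\ge6$ we have $\tau\ge k/4$ and $\tau+1\le k/2$. The regret of every round is nonnegative, so the expected regret, averaged over $\theta$, is at least
$$
\sum_{t=1}^{\tau}\Big(0.88M-\frac{2tM}{k}\Big)=\tau M\Big(0.88-\frac{\tau+1}{k}\Big)\ge\frac{0.38\,Mk}{4}>\frac{Mk}{11}.
$$
Some $\theta$ attains at least the average. ∎

### A.2 The two subroutines

**Proof of Lemma 5.1.** Let $f$ now denote the current number of unseated candidates, and let $d$ be the smaller of $f$ and the number of vacant seats. Each new seat lowers both $f$ and $d$ by one. Seats are taken only in clear slots, so their number never exceeds $C_i$. The call succeeds if $d$ reaches zero.

We show that a sweep starting from $d\ge1$ lowers $d$ by at least $d/16$ in expectation. Choose $j$ with $d/4<f2^{-j}\le d/2$. Then $2\le2^j<4M$, so the sweep contains slot $j$. Condition on the values $d',f'$ at the start of that slot. If $d'\le3d/4$, we are done.

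Otherwise $f'=f-(d-d')>3f/4$. The number $X\sim\mathrm{Bin}(f',2^{-j})$ of candidates who try the arm then has mean $\eta\in(3d/16,\,d/2]$. All of them are seated if $X\le d'$. By Markov's inequality,
$$
\mathbb E\big[X\mathbf 1\{X\le d'\}\big]=\eta\,\mathbb P\big(\mathrm{Bin}(f'-1,2^{-j})<d'\big)\ge\eta\Big(1-\frac{\eta}{d'}\Big)\ge\frac{3d}{16}\cdot\frac13=\frac d{16}.
$$
After $R$ sweeps, $\mathbb P(d\ge1)\le\mathbb Ed\le M(15/16)^R$. ∎

**Proof of Lemma 5.2.** Replacing $D_v$ by $\min\{D_v,n\}$ changes neither the answers nor $g$. Give each $v$ its own search: query $\min\{2^j,n\}$ for $j=1,2,\dots$ until a query exceeds $D_v$ or equals $n$, and then bisect. This finds $D_v$ within $q=2\lceil\log_2M\rceil$ queries, each of size at most $\min\{n,2D_v\}$.

Run $q$ stages. In a stage, let $y_v$ be the next query of search $v$, or 0 if that search has finished. Execute the query of every $v$ with $\sum_{u<v}y_u<2n$. These queries have total size less than $3n$. Pack them into experiments in order, starting a new experiment whenever the next query does not fit. Any two consecutive experiments have total size greater than $n$, so five experiments suffice. Pad with empty experiments if necessary.

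If $\sum_{u<v}D_u<n$, then $\sum_{u<v}y_u<2n$ in every stage. So search $v$ is never postponed, and it finishes. At the end we can read off $D_1,D_2,\dots$ until their sum reaches $n$ or the list ends. This determines $g$. ∎

### A.3 Proof of Theorem 6.1

**Failure probability.** A reward in $[0,1]$ with mean $\mu$ is positive with probability at least $\mu$. A reading on an arm of the current level is therefore wrong with conditional probability at most $(1-\rho/2)^{4\lambda/\rho}\le(MT)^{-2}$. There are at most $MT$ readings. So, except with probability $1/T$, the run coincides with the ideal run that has the same private coins and correct readings.

The ideal run calls FILL $O(\log M)$ times on each of at most $M$ working arms. By Lemma 5.1, for a large enough constant $c$, all calls succeed except with probability $1/T$. The two failure events together add at most $2M$ to the expected regret. From now on we assume that neither occurs. By Section 5 and induction on the levels, the permanent seats are filled in the order of the arms.

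**Regret during the levels.** Once every player holds a permanent seat, the allocation is $a^*$ and nobody moves again.

Suppose that some player is free at the start of a level. Then all arms of earlier levels are full, and nobody joins or leaves them during the level. All other arms have mean at most $\rho$. So a round costs at most $M\rho$, and a slot costs at most $M\rho\lceil4\lambda/\rho\rceil=O(M\lambda)$.

If $V\le b$, no player is ever free after $b$ arms have been filled. Regret is then incurred only in the Phase 1 calls on arms $1,\dots,V$. These calls last $O(V\lambda\log M)$ slots and cost $O(MV\lambda^3)$.

In general, a level lasts $O(b\lambda\log^2M)$ slots, and there are $O(\lambda)$ levels. Their total cost is $O(Mb\lambda^5)$.

**Regret after the levels.** Suppose that some player is still free, so that all arms in the levels are full.

If the levels contain every working arm, then there are fewer than $M$ working arms, so they are $1,\dots,K-1$. By Assumption 1.1 the free players fit on arm $K$, and the allocation is optimal.

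Otherwise every arm outside the levels has mean at most $1/T$. The remaining rounds then cost at most $M$ in total. ∎

### A.4 Proof of Theorem 6.2: the lower bound

It suffices to bound the regret of a deterministic controller on a random instance. Fix $\varepsilon\in(0,1/2)$, let $M\to\infty$, and put
$$
k=\Big\lfloor\frac{\varepsilon M}{\ln M}\Big\rfloor,\qquad N=\lfloor\varepsilon k\rfloor,\qquad A=1+\frac Mk,\qquad \tau=\Big\lfloor\frac{(1-\varepsilon)\ln N}{\ln A}\Big\rfloor .
$$
Then $\tau=(1-\varepsilon+o(1))\ln M/\ln\ln M$, which is at most $T$.

Arms $1,\dots,k$ have reward 1. All other arms have reward 0 and capacity one. The capacities $C_1,\dots,C_k\in[M]$ are independent, with
$$
\mathbb P(C_i\ge x)=\frac1{\min\{x,N\}}\qquad(x=1,\dots,M).
$$
So either $C_i<N$ or $C_i=M$. In the second case, which has probability $1/N$, we call arm $i$ a *giant*. A giant exists with probability at least $1-e^{-k/N}\ge1-\varepsilon$. Hence $\mathbb E\,\mathrm{OPT}\ge(1-\varepsilon)M$.

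Let $L_i(t)=\min\{N,\max\{1,\psi_1(i),\dots,\psi_t(i)\}\}$. The history $H_t$ of the first $t$ rounds confines each capacity to an interval and reveals nothing else. If arm $i$ has been overloaded, it is not a giant. If it has not, its conditional probability of being a giant is $L_i(t)/N$. In either case,
$$
\mathbb P(C_i=M\mid H_t)\le L_i(t)/N. \tag{1}
$$

Let $\mathbb Q$ be the law obtained by choosing $I$ uniformly from $[k]$ and conditioning on $C_I=M$. The loads $\psi_{t+1}$ are determined by $H_t$, so (1) gives
$$
\mathbb E_{\mathbb Q}\frac{\psi_{t+1}(I)}{L_I(t)}
=\frac Nk\sum_{i\le k}\mathbb E\Big[\mathbf 1\{C_i=M\}\frac{\psi_{t+1}(i)}{L_i(t)}\Big]
\le\frac1k\,\mathbb E\sum_{i\le k}\psi_{t+1}(i)\le\frac Mk .
$$
Since $L_I(t+1)\le L_I(t)+\psi_{t+1}(I)$, the ratio $Z_t=L_I(t+1)/(A\,L_I(t))$ satisfies $\mathbb E_{\mathbb Q}Z_t\le1$. Moreover,
$$
\ln L_I(\tau)=\tau\ln A+\sum_{t=0}^{\tau-1}\ln Z_t\le(1-\varepsilon)\ln N+\sum_{t=0}^{\tau-1}Z_t .
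$$
Markov's inequality gives $\mathbb Q(L_I(\tau)=N)\le\tau/(\varepsilon\ln N)\le1/(\varepsilon\ln A)$.

Let $G$ be the event that some giant receives a load of at least $N$ in the first $\tau$ rounds. By a union bound,
$$
\mathbb P(G)\le\frac kN\,\mathbb Q(L_I(\tau)=N)=o(1),
$$
because $k/N\to1/\varepsilon$ and $A\to\infty$.

Outside $G$, the reward in each of the first $\tau$ rounds is at most $\sum_{i\le k}\min\{C_i,N\}$. For large $M$, this sum has expectation $k\sum_{x\le N}1/x\le k\ln M\le\varepsilon M$. Each of these rounds therefore has expected regret at least $(1-2\varepsilon-o(1))M$. Summing over the $\tau$ rounds and letting $\varepsilon\to0$ proves the bound. ∎

### A.5 Proof of Theorem 6.2: the upper bound

We may assume that $C_i\le M$ for all $i$. An arm of mean zero can be treated as having capacity one, which leaves $\mathrm{OPT}$ unchanged because $K\ge M$. On every other arm the rewards reveal overloads. Put $\beta=\lceil\ln M/(\ln\ln M)^2\rceil$, which is at least 2 for large $M$.

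**The search on one arm.** An arm of capacity $C$ issues a sequence of *requests*. A request *passes* if it is at most $C$, and *fails* otherwise. Let $L$ be the largest request that has passed so far. A *climb with step $s$* repeatedly requests $L+s$, updating $L$, until a request fails. After it, $C-L<s$. The search has four parts.

1. Request $1,\beta,\beta^2,\dots$ until a request fails.
2. Climb with a step equal to the value of $L$ at the end of part 1. Let $L_0$ be the resulting value of $L$, so that $C-L_0<L_0$.
3. Climb with steps $s_j=\lceil L_0/2^{2^j}\rceil$ for $j=0,1,\dots$, up to and including the first step equal to 1. This is the Kleinberg–Leighton search.
4. Now $L=C$. Request $C$ forever.

**The controller.** In each round, go through the arms in order. Give arm $i$ a load $x_i$ equal to its current request, or all the remaining players if fewer remain. All players are placed, because $K\ge M$.

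Call an arm *answered* if it received its full request or was overloaded. In both cases the controller knows whether the request passes, and that search advances. The other searches wait. *Charge* an answered arm $i\le V$ the amount $x_i$ if it was overloaded, and $(a_i^*-x_i)_+$ otherwise.

**The charges cover the regret.** The regret of a round is at most the total deficit
$$
\sum_{i\le V}\big(a_i^*-x_i\mathbf 1\{x_i\le C_i\}\big)_+ .
$$
The charge of an answered arm covers its own deficit. If that arm is overloaded, the charge leaves a surplus $x_i-a_i^*>0$.

Suppose that some arm $j\le V$ is unanswered, and take the first one. It is not overloaded, it has load $M-\sum_{i<j}x_i$, and all later arms are empty. So the total deficit of arms $j,\dots,V$ equals $\big(\sum_{i<j}(x_i-a_i^*)\big)_+$. For $i<j$ we have $a_i^*=C_i$, so only overloaded arms contribute positive terms to this sum. Their surplus covers it.

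**The total charge of an arm.** Consider an arm $i\le V$ with capacity $C$.

- In part 1, at most $1+\log_\beta M$ requests pass, each charged at most $a_i^*$. The failed request is charged at most $\beta C$.
- In part 2, at most $\beta$ requests pass, each charged at most $C$. The failed request is charged at most $2C$.
- In part 3, let $\gamma=C-L$ at the start of climb $j$. Then $\gamma<L_0$ if $j=0$, and $\gamma\le s_{j-1}-1<L_0/2^{2^{j-1}}$ if $j\ge1$. At most $\gamma/s_j$ requests pass, with total charge at most $\gamma^2/s_j\le2L_0\le2C$. The failed request is charged at most $2C$. There are $O(\ln\ln M)$ climbs.
- Part 4 is never charged.

Since $\sum_{i\le V}a_i^*=M$ and $\sum_{i\le V}C_i\le2M$, for every $T$ we obtain
$$
\mathcal R_T\le M\,\frac{\ln M}{\ln\beta}+O\big(M(\beta+\ln\ln M)\big)=(1+o(1))\,\frac{M\ln M}{\ln\ln M}.
$$
∎
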